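# SVD-Based Kronecker Sparse Bayesian Learning Can Cycle Forever: A Sharp Threshold for Its Local Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two algorithms of He and Joseph for recovering a vector with Kronecker-structured support. They gave a convergence guarantee for AM-KroSBL and left open the analysis of SVD-KroSBL, which performed better in most of their experiments. We show that the guarantee does not extend, and we locate the point at which SVD-KroSBL breaks down. Fix any dictionary with $I\ge2$ factors, each with Kruskal rank above the per-mode sparsity $k\ge2$ and with two non-orthogonal columns. Let the noise be $O(\sigma)$, and let the signal be bounded, with nonzero entries of magnitude at least $\epsilon$. If $\epsilon$ exceeds a large multiple of $\sigma^{2/(2I+1)}$, an accurately initialized SVD-KroSBL keeps its error below $\epsilon/2$. At a small multiple, and for all small $\sigma$, there are signals on which every accurate initialization leads to an endless three-phase cycle, with an error independent of $\sigma$ at every third iterate. On these signals, every initialization gives an error of order at least $\sigma^{2/(2I+1)}$ infinitely often. In contrast, a suitably initialized AM-KroSBL has error $O(\sigma)$ once $\epsilon$ exceeds a multiple of $\sigma$. The constants depend on the dictionary, and the algorithms are run without pruning.

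*Index Terms:* Sparse Bayesian learning, Kronecker product, singular value decomposition, non-convergence, lower bounds.

## I. Introduction

Multidimensional basis expansions, such as the angular representation of a wireless channel, use one dictionary for each dimension. They lead to the linear model

$$y=Hx+n,\qquad H=\otimes_{i=1}^I H_i,\qquad H_i\in\mathbb C^{M_i\times N},\tag{1}$$

where $n$ is noise and $y$ has length $\bar M=\prod_iM_i$. The vector $x$ is *Kronecker-supported* if its support is a product $S_1\times\dots\times S_I$. Its values on that set are arbitrary. A narrower model requires $x=\otimes_ix_i$.

Sparse Bayesian learning (SBL) estimates $x$ by fitting the variances of a Gaussian prior [1], [2]. A product support can be encouraged by making the variance vector a Kronecker product [3]. He and Joseph [4], [5] derived two expectation-maximization (EM) algorithms for this prior. AM-KroSBL carries out the M-step by alternating minimization. SVD-KroSBL takes the unconstrained M-step and replaces the result by a rank-one approximation. The convergence theorem of [5] covers only the first algorithm. The second was faster and usually more accurate in simulations, and its analysis was posed there as future work.

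Later guarantees concern other methods. The decomposition algorithms of [6], [7] apply a rank-one approximation once, to $y$, and require $x=\otimes_ix_i$. The recovery guarantees of [8] are for a multi-stage algorithm. It is also known that an SVD-based Kronecker approximation of a fixed operator can be poor in spectral norm [9]. We know of no convergence result, error bound, or counterexample for the SVD-KroSBL iteration.

*Our contributions:* We fix a dictionary whose factors have Kruskal rank above the per-mode sparsity and contain a non-orthogonal pair of columns. We assume $\|n\|=O(\sigma)$ and consider bounded signals whose nonzero entries have magnitude at least $\epsilon$. The critical scale is

$$\epsilon_*=\sigma^{2/(2I+1)}.\tag{2}$$

- *Accuracy above the threshold:* If $\epsilon/\epsilon_*$ is large, an accurately initialized SVD-KroSBL has error $O(\sigma+\sigma^2\epsilon^{-2I})$ at all iterations. If $x=\otimes_ix_i$, a large ratio $\epsilon/\sigma$ already gives error $O(\sigma)$ (Theorem 2).
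- *Non-convergence below the threshold:* For small $\sigma$, we construct signals with $\epsilon$ of order $\epsilon_*$ on which every accurate initialization cycles forever. Every third iterate has an error that does not shrink with $\sigma$, and the iterates do not approach the set of stationary points (Theorem 3).
- *A lower bound for all initializations:* On signals with two dominant entries, no initialization beats $\min\{\sigma^2\epsilon^{-2I},\epsilon_*\}$ in the long run, up to a constant factor and an additive $\sigma$ (Theorem 4).
- *Separation from AM-KroSBL:* If $\epsilon/\sigma$ is large, AM-KroSBL has error $O(\sigma)$ on an open set of initializations (Theorem 1). On our signals, SVD-KroSBL cycles from every point of this same set.

Overall, replacing the M-step by an SVD raises the signal level needed for local accuracy from $\sigma$ to $\sigma^{2/(2I+1)}$, and this exponent is exact.

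*Notation:* Entries of vectors of length $N^I$ are indexed by $J=(j_1,\dots,j_I)$, with $\mathbf 1=(1,\dots,1)$ and $\mathbf 2=(2,\dots,2)$. We write $e_J$ for a standard basis vector, $h_J$ for a column of $H$, and $\chi_S$ for the indicator of $S$. A subscript $S$ selects entries or columns. The norm $\|\cdot\|$ is Euclidean or spectral, and vector inequalities are entrywise. The mode-$i$ unfolding $v_{(i)}$ has rows indexed by $j_i$. Finally, $\|v\|_{i,T}$ is the Euclidean norm of the entries of $v$ with $j_i\notin T$.

## II. Kronecker-Structured Sparse Bayesian Learning

The prior variances lie in the closed cone $\mathcal K=\{\otimes_i\gamma_i:\gamma_i\in\mathbb R^N,\ \gamma_i\ge0\}$. The noise variance $\sigma^2$ is known. For $\gamma\in\mathcal K$, let $\Gamma=\operatorname{diag}(\gamma)$ and $\Sigma=\sigma^2\mathrm{Id}+H\Gamma H^{\mathsf H}$. The cost function is

$$\mathcal L(\gamma)=\log\det\Sigma+y^{\mathsf H}\Sigma^{-1}y .$$

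The posterior mean, variances, and second moments are

$$\mu=\Gamma H^{\mathsf H}\Sigma^{-1}y,\qquad s_J=\gamma_J-\gamma_J^2h_J^{\mathsf H}\Sigma^{-1}h_J,\qquad d_J=|\mu_J|^2+s_J .$$

The estimate of $x$ is $\mu$. We use the standard facts $0\le s\le\gamma$,

$$y-H\mu=\sigma^2\Sigma^{-1}y,\qquad \sigma^2\mu=\Gamma H^{\mathsf H}(y-H\mu),\tag{3}$$

and

$$y^{\mathsf H}\Sigma^{-1}y=\min_v\Big\{\sigma^{-2}\|y-Hv\|^2+\sum_{\gamma_J>0}|v_J|^2/\gamma_J\Big\}.\tag{4}$$

In (4), $v$ vanishes wherever $\gamma$ does, and the minimum is attained at $v=\mu$.

### A. AM-KroSBL

Given a positive iterate $\gamma^{(r)}$, this algorithm applies alternating minimization over the factors $\gamma_i$ to

$$Q(\gamma\,|\,\gamma^{(r)})=\sum_J\big(\log\gamma_J+d^{(r)}_J/\gamma_J\big).$$

We only use that the next iterate is positive, lies in $\mathcal K$, and does not increase $Q$ [5, Lemma 1].

### B. SVD-KroSBL

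This algorithm sets $\gamma^{(r+1)}=\mathcal P(d^{(r)})$, where $\mathcal P$ is defined as follows. Put $\bar d_0=d$. For $i=1,\dots,I$, reshape $\bar d_{i-1}$ into an $N\times N^{I-i}$ matrix $D_i$. Let $u_i$ be a nonnegative unit leading left singular vector of $D_i$, with ties broken arbitrarily, and put $\bar d_i=D_i^{\mathsf T}u_i$. Then $\lambda=\bar d_I$ is a scalar, and

$$\mathcal P(d)=\lambda\,u_1\otimes\dots\otimes u_I .$$

This is Algorithm 2 of [5]. We study its full sequence of iterates, starting at $r=0$ and without pruning. A prime denotes the next iterate, as in $\gamma'=\mathcal P(d)$.

## III. Dictionaries and Test Signals

Fix integers $I,N,k\ge2$ and a number $\nu>0$. The following assumptions hold throughout.

- **(A1)** In each $H_i$, every set of at most $k+1$ columns is linearly independent.
- **(A2)** In each $H_i$, the first two columns are not orthogonal.
- **(A3)** $0<\sigma\le1$ and $\|n\|\le\nu\sigma$.

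Given (A1), assumption (A2) holds after relabeling whenever every $M_i<N$. Both hold almost surely for Gaussian factors with $M_i>k$. They also hold for the uniform-array steering matrices of [5] with $k<M_i<N$, which are Vandermonde matrices. Gaussian noise satisfies (A3) with probability close to one when $\nu$ is large.

The symbols $c,C>0$, and the constants implied by $O(\cdot)$, depend only on $H$, $k$, and $\nu$. They may change from line to line.

Let $\mathcal X(\epsilon)$ be the set of vectors with $\|x\|\le2$ whose support is a product $S=\prod_iS_i$ with $1\le|S_i|\le k$, and which satisfy $|x_J|\ge\epsilon$ on $S$. We call $\gamma\in\mathcal K$ **$B$-accurate** if

$$\|\mu-x\|^2+\|s\|_1\le B\sigma^2 .$$

The left side is the mean squared distance from $x$ under the posterior. By Lemmas 2 and 3 in Appendix A, the oracle choice $\gamma=\chi_S$ is $C$-accurate.

Our test signals are supported on $S=\{1,2\}^I$. Let $G_i$ be the Gram matrix of the first two columns of $H_i$, and let $G=\otimes_iG_i$. Define

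$$g=G^{-1}e_{\mathbf 2},\qquad z(\theta)=e_{\mathbf 1}+a\,e_{\mathbf 2}+\theta g\quad(\theta\in\mathbb R),\tag{5}$$

with $g$ extended by zeros outside $S$. The constant $a\in(0,1)$ is fixed in (10). Since $g=\otimes_iG_i^{-1}e_2$, assumption (A2) makes every entry of $g$ on $S$ nonzero. In channel terms, $z(\theta)$ has two strong paths that differ in every angle, and weak gains on the remaining angle combinations.

## IV. Theoretical Analysis of SVD-KroSBL

### A. Accuracy above the threshold

We first establish a benchmark. It shows that the failures found below come from the SVD step and not from the cost function.

**Theorem 1.** *There are constants $A_0$ and $B_0$ with the following property. If $x\in\mathcal X(\epsilon)$ and $\epsilon\ge A_0\sigma$, then there is a relatively open set $\mathcal U\subset\mathcal K$ of $B_0$-accurate points that contains positive vectors and a local minimizer of $\mathcal L$. AM-KroSBL, started at any positive point of $\mathcal U$, stays in $\mathcal U$.*

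*Proof.* See Appendix B. ∎

For general signals, the corresponding guarantee for SVD-KroSBL requires much larger entries.

**Theorem 2.** *For every $B$ there is $A=A(H,k,\nu,B)$ such that the following holds. Let $x\in\mathcal X(\epsilon)$, and start SVD-KroSBL at a $B$-accurate point.*

*(a) If $\epsilon\ge A\epsilon_*$, then for all $r\ge1$,*

$$\|\mu^{(r)}-x\|\le C\big(\sigma+\sigma^2\epsilon^{-2I}\big)\le\epsilon/2 .$$

*(b) If $x=\otimes_ix_i$ and $\epsilon\ge A\sigma$, then $\|\mu^{(r)}-x\|\le C\sigma$ for all $r\ge1$.*

*Proof.* See Appendix C. ∎

### B. Non-convergence below the threshold

When the ratio $\epsilon/\epsilon_*$ drops to a small constant, the worst-case error no longer tends to zero with $\sigma$.

**Theorem 3.** *For every $B$ there are $\delta,\sigma_0>0$, depending only on $H,k,\nu,B$, with the following property. For each $\sigma\le\sigma_0$, there is a ball of signals on $\{1,2\}^I$ that lies in $\mathcal X(c\epsilon_*)$ and within distance $C\epsilon_*$ of $z(0)$. For every $x$ in this ball, every noise satisfying (A3), and every $B$-accurate $\gamma^{(0)}$, SVD-KroSBL satisfies*

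$$c\epsilon_*\le\|\mu^{(3t+1)}-x\|\le C\epsilon_*,\qquad \|\mu^{(3t+2)}-x\|\ge c\delta,\qquad \|\mu^{(3t+3)}-x\|\le C\sigma$$

*for all $t\ge0$. Moreover,*

$$\mathcal L(\gamma^{(3t+2)})\ge\min_{\mathcal K}\mathcal L+c\,\delta^2\sigma^{-2}.$$

*The sequence $\gamma^{(3t+2)}$ is bounded, and none of its limit points is a stationary point of $\mathcal L$ on $\mathcal K$.*

*Proof.* See Appendix D. ∎

Take $B=B_0$. For small $\sigma$ we have $c\epsilon_*\ge A_0\sigma$, so Theorems 1 and 3 apply to the same data. From each positive point of $\mathcal U$, AM-KroSBL keeps error $O(\sigma)$ while SVD-KroSBL cycles. Hence the convergence guarantee [5, Theorem 1] cannot be extended to SVD-KroSBL for any dictionary satisfying (A1) and (A2).

The mechanism is a feedback loop. Suppose that the current estimate is close to $z(\theta)$. The SVD reads the second entry of each factor from the weak coefficients and returns a value of order $\theta^2$. The strong coefficient at $\mathbf 2$ thus receives a prior variance of order $\theta^{2I}$ and is shrunk. Because the columns are correlated, the shrinkage moves the whole estimate along $g$. For $x=z(\theta_1)$, one iteration acts approximately as

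$$\theta\longmapsto\theta_1-b\,\sigma^2\theta^{-2I}\tag{6}$$

with a constant $b>0$. The two terms balance at the scale $\epsilon_*$. There they can nearly cancel, which makes the following shrinkage large. The large error then inflates the weak coefficients, which removes the shrinkage and restarts the cycle.

### C. A lower bound for every initialization

The iteration has no memory beyond $\gamma$. So, on the signals of Theorem 3, any trajectory either enters the cycle or is never $B$-accurate. The next result bounds the error in both cases.

**Theorem 4.** *Let $\|x-z(0)\|\le\epsilon\le a/4$ with $\epsilon>0$. For every $\gamma^{(0)}\in\mathcal K$, SVD-KroSBL satisfies*

$$\limsup_{r\to\infty}\|\mu^{(r)}-x\|\ \ge\ c\min\big\{\sigma^2\epsilon^{-2I},\,\epsilon_*\big\}-\sigma .$$

*Proof.* See Appendix E. ∎

The initialization may depend on $x$ and $n$. For the signals of Theorem 3, the bound is at least $c\epsilon_*$ when $\sigma$ is small.

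For small $\epsilon$, consider also the signal that equals $1$ at $\mathbf 1$, $a$ at $\mathbf 2$, and $\epsilon$ on the rest of $\{1,2\}^I$. It belongs to $\mathcal X(\epsilon)$ and lies within $2^{I/2}\epsilon$ of $z(0)$. Theorem 4 therefore shows that the term $\sigma^2\epsilon^{-2I}$ in Theorem 2(a) is optimal up to a constant wherever it dominates $\sigma$.

## V. Consequences for Performance

### A. Comparison of the two algorithms

Measure the signal-to-noise ratio (SNR) by $\sigma^{-2}$ and the dynamic range by $\epsilon^{-2}$. To retain local accuracy, AM-KroSBL needs at most one extra decibel of SNR per decibel of dynamic range. In the worst case, SVD-KroSBL needs exactly $I+\frac12$.

The simulations in [5] use signals of the form $\otimes_ix_i$. By Theorem 2(b), the penalty is absent for that class, so our results are consistent with those experiments.

### B. Stopping rule

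The stopping test in [5] compares consecutive variance vectors. In the cycle, $\gamma^{(3t+1)}$ and $\gamma^{(3t+2)}$ both tend to $e_{\mathbf 1}$ as $\sigma\to0$, by Lemma 5 in Appendix D. For a fixed tolerance and small $\sigma$, the test is therefore passed on arrival at the worst phase.

### C. Exact projection

Theorems 2–4 remain true if $\mathcal P(d)$ is replaced by a nearest point of $\mathcal K$. In that case the unit vectors $u_i\ge0$ maximize $\lambda=\langle d,\otimes_iu_i\rangle$. We have $\lambda\ge\|d\|_\infty$, and Lemma 1 holds with $\lambda_i=\lambda$ and $\omega_i=\otimes_{l\ne i}u_l$. Inequality (15) is then immediate.

At $d=e_{\mathbf 1}+a^2e_{\mathbf 2}$, the maximizer over real unit vectors is unique up to signs and has a negative definite Hessian. The implicit function theorem gives the smoothness needed in Lemma 5. The proofs use no other property of $\mathcal P$.

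## VI. Conclusion

Under (A1)–(A3), we identified $\sigma^{2/(2I+1)}$ as the sharp worst-case signal level for the local accuracy of SVD-KroSBL. Below this level the algorithm can cycle forever, on data for which AM-KroSBL remains accurate. Our constants depend on the dictionary, and we have not optimized them or evaluated them numerically. The constant error is proved for trajectories that visit an accurate point, while for arbitrary trajectories we prove the smaller bound of Theorem 4. Whether almost every initialization incurs a constant error remains open.

## Appendix A: Supporting Lemmas

In this appendix, $S=\prod_iS_i$ with $1\le|S_i|\le k$, the signal is supported in $S$, and $\|x\|\le2$. By (A1), the matrix $G=H_S^{\mathsf H}H_S$ is invertible. There are finitely many such sets, so constants are uniform in $S$. We begin with the SVD step.

**Lemma 1.** *Let $d\ge0$ be nonzero.*

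*(a) We have $N^{-I/2}\|d\|\le\lambda\le\|d\|$. For each $i$, there are $\lambda_i\ge\lambda$ and a nonnegative unit vector $\omega_i$ such that*

$$\lambda_iu_i=d_{(i)}\omega_i .\tag{7}$$

*Consequently, $\|\mathcal P(d)\|_{i,T}\le\|d\|_{i,T}$ for every $T$.*

*(b) Let $q=\otimes_iq_i\in\mathcal K$ have support $S$, and let $\alpha>0$. Suppose that $\alpha q\le d\le q$ on $S$ and $\|d_{S^c}\|\le\frac12N^{-I/2}\|d\|$. Then $u_i\ge\alpha q_i/(2\|q_i\|)$.*

*Proof.* (a) Put $\lambda_i=\|\bar d_i\|$. This is the largest singular value of $D_i$, which has $N$ rows and Frobenius norm $\lambda_{i-1}$. Hence $\lambda_{i-1}/\sqrt N\le\lambda_i\le\lambda_{i-1}$. The relation $D_i\bar d_i=\lambda_i^2u_i$ is (7) with

$$\omega_i=u_1\otimes\dots\otimes u_{i-1}\otimes\bar d_i/\lambda_i .\tag{8}$$

Restricting (7) to the rows outside $T$ gives the last claim.

(b) Put $p=\omega_i^{\mathsf T}(\otimes_{l\ne i}q_l)$. The lower bound on $d$ and (7) give $\lambda_iu_i\ge\alpha pq_i$. The upper bound gives $\lambda_i\le p\|q_i\|+\|d_{S^c}\|\le p\|q_i\|+\lambda_i/2$. Thus $p/\lambda_i\ge1/(2\|q_i\|)$. ∎

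The next lemma shows that the E-step contracts the variances outside any small index set.

**Lemma 2.** *There is a constant $\kappa\in(0,1)$ such that, for all $\gamma\ge0$, all $i$, and all $|T|\le k$:*

*(a) $h_J^{\mathsf H}\Sigma^{-1}h_J\ge c/(\sigma^2+\|\gamma\|_{i,T})$ whenever $j_i\notin T$;*

*(b) $\|s\|_{i,T}\le(1-\kappa)\|\gamma\|_{i,T}+\sigma^2$;*

*(c) $\|s\|_1\le C(\sigma^2+\|\gamma_{S^c}\|)$.*

*Proof.* Write $m=\|\gamma\|_{i,T}$.

(a) Obtain $v$ from $h_J$ by projecting its $i$th factor onto the orthogonal complement of the columns of $H_i$ indexed by $T$. By (A1), $v\ne0$. It is orthogonal to every column of $H$ whose $i$th index is in $T$, so $v^{\mathsf H}\Sigma v\le C(\sigma^2+m)$. Also, $v^{\mathsf H}h_J=\|v\|^2$. The claim follows from the Cauchy–Schwarz inequality $h_J^{\mathsf H}\Sigma^{-1}h_J\ge|v^{\mathsf H}h_J|^2/(v^{\mathsf H}\Sigma v)$.

(b) If $m\le\sigma^2$, use $s\le\gamma$. Otherwise, let $J$ maximize $\gamma_J$ subject to $j_i\notin T$. Then $\gamma_J\ge N^{-I/2}m$, and (a) gives $\gamma_J-s_J\ge cm$. Therefore

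$$\|s\|_{i,T}^2\le m^2-(\gamma_J-s_J)^2\le(1-c^2)m^2 .\tag{9}$$

(c) Under the Gaussian model with prior covariance $\Gamma$, the minimum mean squared error is $\|s\|_1$. The estimator equal to $H_S^\dagger y$ on $S$ and zero elsewhere has mean squared error at most $C(\sigma^2+\|\gamma_{S^c}\|)$. ∎

We now fix the constant in (5):

$$\ell=N^{-I/2}/4,\qquad a=\sqrt{\kappa\ell}/4 .\tag{10}$$

For $\gamma\in\mathcal K$ that is positive on $S$, define

$$\rho=\max_i\frac{\max_{j\notin S_i}[\gamma_i]_j}{\min_{j\in S_i}[\gamma_i]_j},$$

where an empty maximum is zero. Part (a) of the next lemma is the classical bound on weighted pseudoinverses [10], [11]. We include its proof to cover complex matrices.

**Lemma 3.** *There is a constant $C_0$ such that the following holds.*

*(a) The matrix $W=\Gamma H^{\mathsf H}\Sigma^{-1}$ satisfies $\|W\|\le C_0$ for all $\gamma\ge0$. In particular, $\|\mu\|\le C$.*

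*If $\gamma\in\mathcal K$ is positive on $S$ and $\Gamma_S=\operatorname{diag}(\gamma_S)$, then also:*

*(b) $\|\mu-x\|\le C_0\big(\sigma+(\sigma^2+\|\gamma_{S^c}\|)\|\Gamma_S^{-1}x_S\|\big)$;*

*(c) $\|\mu_{S^c}\|\le C_0(\sigma+\rho)$, and*

$$\mu_S=x_S-\sigma^2G^{-1}\Gamma_S^{-1}\mu_S+O(\sigma+\rho).\tag{11}$$

*Proof.* (a) Let $\tilde H=[H,\ \mathrm{Id}]$ and $D=\operatorname{diag}(\Gamma,\sigma^2\mathrm{Id})$, so that $\Sigma=\tilde HD\tilde H^{\mathsf H}$. Expand $\det((\tilde H+Y)D\tilde H^{\mathsf H})$ by the Cauchy–Binet formula and differentiate at $Y=0$. This expresses $D\tilde H^{\mathsf H}\Sigma^{-1}$ as a convex combination of the zero-padded inverses of the nonsingular square column submatrices $\tilde H_T$. The weights are $|\det\tilde H_T|^2\det D_T/\det\Sigma$. The inverses depend only on $H$, and $W$ is the upper block of this combination.

(b) Let $\xi$ be $\Gamma_S^{-1}x_S$ padded with zeros. Then $\Sigma^{-1}Hx=W^{\mathsf H}\xi$ has norm at most $C\|\xi\|$. Hence $\|\mu_{S^c}\|\le C(\sigma+\|\gamma_{S^c}\|\|\xi\|)$. By (3), also $\|y-H\mu\|\le C(\sigma+\sigma^2\|\xi\|)$. Now use the injectivity of $H_S$ in

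$$H_S(x_S-\mu_S)=(y-H\mu)-n+H_{S^c}\mu_{S^c}.\tag{12}$$

(c) By (a), it suffices to prove the first bound when $\rho$ is below a small constant. Let $\underline\gamma_i=\min_{j\in S_i}[\gamma_i]_j$. The $|S_i|$ largest eigenvalues of $H_i\Gamma_iH_i^{\mathsf H}$ are at least $c\underline\gamma_i$. Let $\mathcal W_i$ be the span of corresponding eigenvectors, and put $\mathcal V_i=\Gamma_iH_i^{\mathsf H}\mathcal W_i$. This space has dimension $|S_i|$ and is invariant under $\Gamma_iH_i^{\mathsf H}H_i$.

Let $v=\Gamma_iH_i^{\mathsf H}w$ with $w\in\mathcal W_i$. Then $\|H_iv\|\ge c\underline\gamma_i\|w\|$, and so $\|v_{S_i^c}\|\le C\rho\|v\|$. For small $\rho$, restriction to $S_i$ is thus a bijection from $\mathcal V_i$ onto $\mathbb C^{S_i}$. Its inverse $X_i$ differs from zero-padding by $O(\rho)$ in norm.

It follows that $X=\otimes_iX_i$ also differs from zero-padding by $O(\rho)$. Every $v\in\mathcal V=\otimes_i\mathcal V_i$ equals $Xv_S$, so $\|v_{S^c}\|\le C\rho\|v\|$. The space $\mathcal V$ is invariant under $Z=\Gamma H^{\mathsf H}H$, and hence under $WH=(\sigma^2\mathrm{Id}+Z)^{-1}Z$. Write

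$$\mu=WHXx_S+WH(x-Xx_S)+Wn .$$

The first term is bounded and lies in $\mathcal V$. The other two are $O(\rho)$ and $O(\sigma)$. This proves the first bound. Multiplying (12) by $G^{-1}H_S^{\mathsf H}$ and using (3) gives (11). ∎

We call $\gamma$ **$K$-confined** if $\|d\|_{i,S_i}\le K\sigma^2$ for all $i$ and $\|s\|_1\le K^2\sigma^2$. A $B$-accurate point is $K$-confined for every $K\ge\max\{B,1\}$.

**Lemma 4.** *There is a constant $K_0\ge1$ with the following property. Let $K\ge K_0$ and let $\gamma$ be $K$-confined. Then $\|\gamma'\|_{i,S_i}\le K\sigma^2$ for all $i$. If also $\|\mu'_{S^c}\|\le2C_0\sigma$, then $\gamma'$ is $K$-confined.*

*Proof.* The first claim follows from Lemma 1(a), and it gives $\|\gamma'_{S^c}\|\le\sqrt IK\sigma^2$. By Lemma 2,

$$\|d'\|_{i,S_i}\le\big((1-\kappa)K+1+4C_0^2\big)\sigma^2,\qquad \|s'\|_1\le C(1+\sqrt IK)\sigma^2 .$$

For large $K_0$, these are at most $K\sigma^2$ and $K^2\sigma^2$, respectively. ∎

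## Appendix B: Proof of Theorem 1

We isolate an accurate part of a sublevel set and then apply the capture argument for majorization methods [12]. Write

$$\Lambda=\log\det\Sigma,\quad E=y^{\mathsf H}\Sigma^{-1}y,\quad m=\sigma^{-2}\|\gamma_{S^c}\|_\infty,\quad R=\sum_{J\in S}|x_J|^2/\gamma_J .$$

Let $L_0$ be the infimum of $\Lambda$ over all $\gamma\in\mathcal K$ with support $S$ and $R\le1$. It is finite because $\Lambda\ge\bar M\log\sigma^2$. Put $L_1=L_0+\nu^2+2$. For a constant $K\ge\nu^2+2$ chosen below, define the relatively open set

$$\mathcal U=\{\gamma\in\mathcal K:\ \mathcal L<L_1,\ m<K,\ E<K\}.$$

A near-minimizer in the definition of $L_0$ has $m=0$ and $E\le\nu^2+1$, by (4) with $v=x$. So $\mathcal U$ is nonempty. It contains positive vectors, since these are dense in $\mathcal K$.

Suppose that $\mathcal L(\gamma)<L_1$ and $m,E\le K$. By (4), $\|y-H\mu\|\le\sqrt K\sigma$ and $\|\mu_{S^c}\|\le K\sigma$. Then (12) gives $\|\mu-x\|\le CK\sigma$, which is at most $\epsilon/2$ if $A_0\ge2CK$. Hence $|x_J|\le2|\mu_J|$ on $S$. In particular, $\gamma$ is positive on $S$ and $R\le4E$.

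Let $\gamma^S\in\mathcal K$ be $\gamma$ with its entries outside $S$ set to zero. The point $(1+4E)\gamma^S$ is admissible in the definition of $L_0$. Since $H_S$ has rank at most $k^I$,

$$L_0\le\Lambda(\gamma^S)+k^I\log(1+4E).$$

Restoring the largest entry outside $S$ and applying Lemma 2(a) to $\gamma^S$ gives $\Lambda(\gamma)\ge\Lambda(\gamma^S)+\log(1+cm)$. Together,

$$E-k^I\log(1+4E)+\log(1+cm)<\nu^2+2 .$$

This bounds $E$ and $m$ by a constant independent of $K$. Choose $K$ above that constant, and then choose $A_0$.

It follows that $\mathcal U$ is both open and closed in $\{\gamma\in\mathcal K:\mathcal L<L_1\}$. Its points are $B_0$-accurate by the error bound above and Lemma 2(c). Since $\mathcal L$ is continuous and coercive, it attains its infimum over $\mathcal U$ at a point of $\mathcal U$. That point is a local minimizer.

Finally, let $\gamma^{(r)}\in\mathcal U$ be positive. Join it to the next AM iterate by a segment in the variables $\log\gamma_J$. This path lies in $\mathcal K$. Since $Q$ is convex in these variables, it never exceeds its initial value along the path. The EM inequality [13] states that

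$$\mathcal L(\gamma)-\mathcal L(\gamma^{(r)})\le Q(\gamma\,|\,\gamma^{(r)})-Q(\gamma^{(r)}\,|\,\gamma^{(r)}).$$

So the path lies in $\{\mathcal L<L_1\}$. Being connected, it lies in $\mathcal U$. ∎

## Appendix C: Proof of Theorem 2

Let $K=\max\{B,K_0\}$, and take $A$ large in terms of $K$. Both cases imply $\epsilon\ge A\sigma$. We show by induction that every iterate is $K$-confined and satisfies $\|\mu-x\|\le\epsilon/2$. This holds at $r=0$.

For such an iterate and large $A$,

$$\tfrac14|x_J|^2\le d_J\le4|x_J|^2\quad(J\in S),\qquad \|d_{S^c}\|\le\sqrt IK\sigma^2\le\tfrac12N^{-I/2}\|d\| .$$

In particular, $\|d\|\le C$.

*(a)* Apply Lemma 1(b) with $q=\|d\|\chi_S$ and $\alpha=\epsilon^2/(4\|d\|)$. We get $[u_i]_j\ge c\epsilon^2/\|d\|$ for $j\in S_i$. Hence

$$\gamma'_J\ge c\|d\|^{1-I}\epsilon^{2I}\ge c\,\epsilon^{2I}\qquad(J\in S).$$

For $j\notin S_i$, Lemma 4 gives $[u_i]_j\le K\sigma^2/\lambda$. Since $\epsilon^2\ge A^2\epsilon_*^2\ge A^2\sigma$, we obtain $\rho'\le CK\sigma^2/\epsilon^2\le\sigma$. Lemmas 3(c) and 4 now show that $\gamma'$ is $K$-confined and

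$$\|\mu'-x\|\le C(\sigma+\sigma^2\epsilon^{-2I})\le C(A^{-1}+A^{-2I-1})\,\epsilon\le\epsilon/2 .$$

*(b)* The vector with entries $q_J=4|x_J|^2$ lies in $\mathcal K$. Lemma 1 with $\alpha=1/16$ gives $\gamma'_J\ge c|x_J|^2$. Therefore

$$(\sigma^2+\|\gamma'_{S^c}\|)\,\|(\Gamma'_S)^{-1}x_S\|\le CK\sigma^2/\epsilon\le\sigma .$$

Lemma 3(b) gives $\|\mu'-x\|\le2C_0\sigma\le\epsilon/2$, and Lemma 4 completes the induction. ∎

## Appendix D: Proof of Theorem 3

Here $S=\{1,2\}^I$. Two lemmas make the scalar model (6) precise.

**Lemma 5.** *There are constants $b_1,\dots,b_I>0$ with the following property. Let $\eta$ be small and $0<\theta^2\le\eta$. Suppose that $d\ge0$ satisfies*

$$d_{\mathbf 1}=1+O(\eta),\qquad d_{\mathbf 2}=a^2+O(\eta),\qquad d_J=\theta^2\big(|g_J|^2+O(\eta)\big)\quad(J\ne\mathbf 1,\mathbf 2).$$

*Then $\lambda=1+O(\eta)$, $u_i=e_1+O(\theta^2)$, and $[u_i]_2=\theta^2(b_i+O(\eta))$. Moreover, $\mathcal P$ is continuous at $d^0=e_{\mathbf 1}+a^2e_{\mathbf 2}$, with $\mathcal P(d^0)=e_{\mathbf 1}$.*

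*Proof.* At $d^0$, the nonzero singular values of $D_1$ are $1$ and $a^2<1$, and every later $D_i$ has rank one. All leading singular values are therefore simple. So $\lambda_i$, $u_i$, and $\omega_i$ extend to smooth functions on a real neighborhood of $d^0$.

Write $d=d^\circ+\theta^2w$, where $d^\circ=d_{\mathbf 1}e_{\mathbf 1}+d_{\mathbf 2}e_{\mathbf 2}$. Then $w=w^0+O(\eta)$, where $w^0_J=|g_J|^2$ for $J\ne\mathbf 1,\mathbf 2$ and $w^0$ vanishes at those two indices. We have $u_i(d^\circ)=e_1$ exactly. Taylor's theorem at $d^\circ$ gives

$$u_i(d)=e_1+\theta^2\big(\mathrm Du_i(d^0)\,w^0+O(\eta)\big).$$

Let $b_i$ be the second coordinate of $\mathrm Du_i(d^0)w^0$.

To see that $b_i>0$, let $J_i$ have a $2$ in position $i$ and ones elsewhere. Since $I\ge2$, this index is neither $\mathbf 1$ nor $\mathbf 2$. Applying (7) to $d^0+tw^0$ gives $\lambda_i[u_i]_2\ge t|g_{J_i}|^2[\omega_i]_{(1,\dots,1)}$. As $t\downarrow0$, both $\lambda_i$ and this entry of $\omega_i$ tend to one. Thus $b_i\ge|g_{J_i}|^2>0$. ∎

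Define $b=a/\prod_ib_i$ and $\phi(\theta)=b\sigma^2\theta^{-2I}$.

**Lemma 6.** *There are constants $\eta_0\in(0,1)$ and $C_1\ge1$ with the following property. Let $x$ be supported in $S$, let $K\ge K_0$, and let $\gamma$ be $K$-confined. Suppose that a real $\theta\ne0$ and a number $\eta\le\eta_0$ satisfy*

$$\max\{\|x-z(0)\|,\ |\theta|,\ \phi(\theta)\}\le\eta,\qquad \|\mu-z(\theta)\|\le\eta|\theta|,\qquad K\sigma\le\eta_0\theta^2 .$$

*Then $\gamma'$ is $K$-confined, $\|\gamma'\|\le2$, $a\sigma^2/\gamma'_{\mathbf 2}=\phi(\theta)(1+O(\eta))$, and*

$$\|\mu'-x+\phi(\theta)g\|\le C_1\big(\eta\,\phi(\theta)+\sigma\big).\tag{13}$$

*Proof.* We have $\|s\|_1\le K^2\sigma^2\le\theta^4\le\eta\theta^2$, so Lemma 5 applies with constants independent of $K$. It gives the claims about $\|\gamma'\|$ and $\gamma'_{\mathbf 2}$. It also gives $\gamma'_J\ge c\theta^{2I-2}$ for $J\in S\setminus\{\mathbf 2\}$.

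By Lemmas 4 and 5, $\rho'\le CK\sigma^2/\theta^2\le\sigma$ when $\eta_0$ is small. Lemmas 3(c) and 4 then show that $\gamma'$ is $K$-confined. Separating the index $\mathbf 2$ in (11), we obtain

$$\mu'=x-\frac{\sigma^2\mu'_{\mathbf 2}}{\gamma'_{\mathbf 2}}\,g+O\big(\theta^2\phi(\theta)+\sigma\big).$$

Since $\mu'$ is bounded and $\sigma\le\eta$, this yields $\mu'=x+O(\eta)$. Hence $\mu'_{\mathbf 2}=a+O(\eta)$. Substituting this value back proves (13). ∎

*Choice of the signal.* Put $K=\max\{B,K_0,2C_1\}$. Fix $\delta>0$ so small that

$$2C_1\delta\le\eta_0,\qquad K\sqrt{\delta/b}\le\eta_0,\qquad 8C_1\delta\|H\|\le\|Hg\| .$$

All limits below are taken as $\sigma\to0$ with $K$ and $\delta$ fixed. They are uniform in the signal, the noise, and the iterate.

Define $\theta_0,\theta_1>0$ by

$$\phi(\theta_0)=\delta,\qquad \theta_1-\phi(\theta_1)=\theta_0 .$$

The function $\theta-\phi(\theta)$ has slope greater than one on $(0,\infty)$ and vanishes at $\theta_*=b^{1/(2I+1)}\epsilon_*$. So $\theta_1$ is unique, and $\theta_*\le\theta_1\le\theta_*+\theta_0$. Also, $\theta_0$ is a fixed multiple of $\sigma^{1/I}$. Since $\frac2{2I+1}<\frac1I<\frac4{2I+1}<1$, we have

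$$\theta_1\sim\theta_*,\qquad \theta_0=o(\theta_1),\qquad \theta_1^2=o(\theta_0),\qquad \sigma=o(\theta_1^2).\tag{14}$$

Take any $x$ supported in $S$ with $\|x-z(\theta_1)\|\le\theta_1^2$. Because $g$ has no zero entry on $S$, we get $x\in\mathcal X(c\epsilon_*)$ and $\|x-z(0)\|\le C\epsilon_*$ for small $\sigma$.

*The cycle.* Among the $K$-confined points, define three sets by the conditions

$$\mathcal R_0:\ \|\mu-x\|\le K\sigma,\qquad \mathcal R_1:\ \|\mu-z(\theta_0)\|\le\delta\theta_0,\qquad \mathcal R_2:\ \|\mu-z(-\delta)\|\le2C_1\delta^2 .$$

Every $B$-accurate point lies in $\mathcal R_0$. We check that, for small $\sigma$, one iteration maps each set into the next.

1. **From $\mathcal R_0$ to $\mathcal R_1$.** By (14), $\|\mu-z(\theta_1)\|\le2\theta_1^2$ and $K\sigma\le\eta_0\theta_1^2$. Also, $\phi(\theta_1)\le\theta_1$. Lemma 6 applies with $\theta=\theta_1$ and $\eta=(2+\|g\|)\theta_1$. It gives $\mu'=z(\theta_0)+O(\theta_1^2)$. By (14), $\gamma'\in\mathcal R_1$.

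2. **From $\mathcal R_1$ to $\mathcal R_2$.** We have $K\sigma=K\sqrt{\delta/b}\,\theta_0^I\le\eta_0\theta_0^2$. Lemma 6 applies with $\theta=\theta_0$ and $\eta=\delta$. It gives $\|\mu'-x+\delta g\|\le C_1(\delta^2+\sigma)$. Since $x\to z(0)$, we get $\gamma'\in\mathcal R_2$. We also get $\|\gamma'\|\le2$ and $\gamma'_{\mathbf 2}\le C\sigma^2/\delta$.

3. **From $\mathcal R_2$ to $\mathcal R_0$.** Lemma 6 applies with $\theta=-\delta$ and $\eta=2C_1\delta$. Here $\phi(-\delta)=o(\sigma)$, so $\|\mu'-x\|\le2C_1\sigma\le K\sigma$.

Thus $\gamma^{(r)}\in\mathcal R_{r\bmod3}$ for every $r$. On $\mathcal R_1$, the error is $(1+o(1))\theta_1\|g\|$. On $\mathcal R_2$, we have $\|x-\mu-\delta g\|\le3C_1\delta^2$. Our choice of $\delta$ then gives $\|H(x-\mu)\|\ge\delta\|Hg\|/2$. Together with step 3, this proves the three error bounds.

*Cost and stationarity.* On $\mathcal R_2$, we have $\|y-H\mu\|\ge c\delta$ for small $\sigma$. By (4), $\mathcal L\ge\bar M\log\sigma^2+c\delta^2\sigma^{-2}$ there, while $\mathcal L(\chi_S)\le C$. This proves the cost gap for small $\sigma$.

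Finally, consider the continuous function

$$\psi(\gamma)=\frac{\mathrm d}{\mathrm d\tau}\mathcal L(\tau\gamma)\Big|_{\tau=1}=\operatorname{tr}(\Sigma^{-1}H\Gamma H^{\mathsf H})-\sum_J\gamma_J|h_J^{\mathsf H}\Sigma^{-1}y|^2 .$$

Scaling is feasible in both directions, so $\psi$ vanishes at every stationary point, including those on the boundary. At $\gamma^{(3t+2)}$, step 2 gives

$$\psi\le\bar M-|\mu_{\mathbf 2}|^2/\gamma_{\mathbf 2}\le\bar M-c\,\delta\sigma^{-2}\le-1 .$$

These iterates have norm at most $2$, and each of their limit points satisfies $\psi\le-1$. ∎

## Appendix E: Proof of Theorem 4

Let $\Delta=\limsup_r\|\mu^{(r)}-x\|$, which is finite by Lemma 3(a). Put $\beta=\Delta+\sigma+\epsilon$. It suffices to show that

$$(\Delta+\sigma)\,\beta^{2I}\ge c\,\sigma^2 .$$

The theorem then follows by considering the cases $\Delta+\sigma\le\epsilon$ and $\Delta+\sigma>\epsilon$. The inequality is trivial if $\Delta+\sigma\ge a/4$, so we may assume $\beta\le a/2$.

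For all large $r$, we have $\|\mu-x\|\le\Delta+\sigma$ and hence $\|\mu-z(0)\|\le\beta$. For these iterates,

$$d=s+|\mu_{\mathbf 1}|^2e_{\mathbf 1}+|\mu_{\mathbf 2}|^2e_{\mathbf 2}+w,\qquad \|w\|\le\beta^2,\qquad \tfrac a2\le|\mu_{\mathbf 2}|\le2a .$$

Also, $\|d\|\ge|\mu_{\mathbf 1}|^2\ge1/4$, so $\lambda\ge\ell$.

We show that $m=\max_i\|\gamma\|_{i,\{1\}}$ contracts. Let $p_i$ be the entry of $\omega_i$ at $(2,\dots,2)$. We claim that

$$p_i\le(m+m'+\beta^2)/\ell .\tag{15}$$

For $i\ge2$, equation (8) gives $p_i\le[u_1]_2\le m'/\ell$. For $i=1$, it gives

$$\ell p_1\le\sum_j[u_1]_j\,d_{(j,2,\dots,2)}\le\|s\|_{2,\{1\}}+\beta^2+4a^2[u_1]_2\le m+\beta^2+m',$$

where we used $s\le\gamma$ and $4a^2\le\ell$. This proves (15).

Now restrict (7) to the rows $j\ne1$. By Lemma 2(b), (15), and $4a^2/\ell=\kappa/4$,

$$\|\gamma'\|_{i,\{1\}}\le\|s\|_{i,\{1\}}+\beta^2+4a^2p_i\le(1-\kappa)m+\sigma^2+\beta^2+\tfrac\kappa4(m+m'+\beta^2).$$

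Maximizing over $i$ and using $\sigma\le\beta$, we obtain

$$(1-\kappa/4)\,m'\le(1-3\kappa/4)\,m+3\beta^2 .$$

Thus $\limsup_rm^{(r)}\le6\beta^2/\kappa$. For all large $r$, it follows that

$$\gamma'_{\mathbf 2}=\lambda\prod_i[u_i]_2\le(m')^I/\ell^{I-1}\le C\beta^{2I}.$$

At such an iterate, (3) yields

$$\tfrac a2\,\sigma^2\le\sigma^2|\mu'_{\mathbf 2}|=\gamma'_{\mathbf 2}\,\big|h_{\mathbf 2}^{\mathsf H}(y-H\mu')\big|\le C\beta^{2I}(\Delta+\sigma),$$

which is the required inequality. ∎
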